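\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{theoremA}{Theorem}
\newtheorem{lemmaA}{Lemma}
\newtheorem{definitionA}{Definition}
\newtheorem{exampleA}{Example}
\newcommand{\eq}[1]{\overset{#1}{\sim}}
\newcommand{\Max}{\mathrm{Max}}
\newcommand{\G}{\mathcal{G}}

\begin{document}
\title{Hyper-Ackermannian Threshold For Independent Facts In Logic Of Correlated Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Let $A_n$ be the formula of logic of correlated knowledge which says, for $n$ agents: if every nonempty group knows whether a fact of its own holds, then these facts are not logically independent. It is shown that with $k$ observations per agent and $r$ results, $A_n$ is valid for all large $n$. The last $n$ at which it can fail has a primitive recursive bound for $k=2$. For $k\ge3$ it lies between $F_{\omega^{k-2}}^{r-2}(0)$ and $F_{\omega^{k-2}}^{r+1}(k+r+O(1))$ in the fast-growing hierarchy, and for two results it is hyper-Ackermannian in $k$. No $A_n$ is provable in the sequent calculus GS-LCK with its published side conditions, so this calculus is incomplete. Over Boolean results, any correct relational rules that make $A_n$ provable include one that mentions a number of groups hyper-Ackermannian in $k$.

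\keywords{Logic of correlated knowledge, sequent calculus, lower bound, cutoff, incompleteness, Higman's lemma, fast-growing hierarchy.}
\end{abstract}

\section*{Introduction}

Logic of correlated knowledge (LCK), due to Alexandru Baltag and Sonja Smets \cite{BS}, is an epistemic logic whose states are tables of results of joint observations. A group of agents knows what follows from its own marginal of the table. Haroldas Giedra, J\=urat\.e Sakalauskait\.e and Romas Alonderis studied the sequent calculus GS-LCK and a proof search procedure for this logic \cite{GSA,GA}. Both are defined after the agents, observations and results have been fixed. For distributed systems one would like to fix only the observations and results, and to settle a specification for all numbers of agents by checking it up to some bound, called a cutoff (cf.\ \cite{EN}). We show by an example how large such a bound has to be.

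Give every nonempty group a fact whose truth value it knows, and ask whether these facts can be logically independent. With $k$ observations per agent, a group of $j$ agents has $k^j$ joint observations, while the facts of the group and its subgroups take only $2^j-1$ bits. So there seems to be ample room. Our main result is that independence nevertheless becomes impossible, but extremely late. For $k\ge3$ the threshold is obtained by iterating the fast-growing function $F_{\omega^{k-2}}$ about once per result. We prove lower and upper bounds at this same level. We know of no earlier bound on the threshold, or proof that it is finite.

The example also limits the calculus itself. It gives valid formulas that GS-LCK does not prove, contrary to the completeness theorem of \cite{GA}. The standard way to strengthen a labelled calculus is to add relational rules in the manner of Sara Negri \cite{Negri}. Over Boolean results, correct rules of this kind do not prove our formulas unless one of them mentions a number of groups hyper-Ackermannian in $k$.

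The closest earlier results concern Higman's lemma \cite{Higman}. They are the long sequences of Harvey Friedman \cite{Friedman} and the length bounds of \cite{CT,SS}, which have level $\omega^{k-1}$ for $k$ letters. We use the method of residuals of Sylvain Schmitz and Philippe Schnoebelen \cite{SS}, and a coding of ordinals by words from the work on lossy channels and embedding problems \cite{CS,KS}. Lemma~\ref{lem:hom} is a simple relative of the structural Ramsey theorem \cite{NR,AH}, and is proved by a random construction in the style of \cite{NRprob}. Our contribution is the passage between correlation models and sequences of words, in both directions, and the argument that identifies the level as $\omega^{k-2}$.

Section~\ref{sec:pre} recalls the logic, the calculus and the fast-growing functions. Section~\ref{sec:main} defines the formulas and states the main theorems, which are proved in sections \ref{sec:low}, \ref{sec:up} and \ref{sec:inc}. Section~\ref{sec:mon} treats results that are added with multiplicities.

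\section{Logic of correlated knowledge and fast-growing functions}\label{sec:pre}

\subsection{Syntax and semantics}

We follow \cite{GA}. A \emph{signature} consists of agents $N=\{1,\dots,n\}$, $n\ge1$, finite nonempty sets $O_a$ of observations for $a\in N$, and a finite result structure $(R,\Sigma)$. Here $\Sigma$ is a possibly partial map from subsets of $R$ to $R$, with $\Sigma\{\Sigma B_i\}_i=\Sigma\bigcup_iB_i$ for pairwise disjoint sets $B_i$. We write $\Max_r$ for $\{0,\dots,r-1\}$ with $\Sigma=\max$. The structure $\Max_2$ gives \emph{Boolean results}.

A \emph{group} is a set $I\subseteq N$, and $O_I=\prod_{a\in I}O_a$. Formulas are built by Boolean connectives and operators $K_I$ from atomic propositions and observation atoms $o^\rho$, where $o\in O_I$ and $\rho\in R$. A \emph{state} is a function $s:O_N\to R$. Its local states are
\[
s_I(e)=\Sigma\{s(o): o\in O_N \text{ extends } e\},\qquad e\in O_I .
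\]

\begin{definitionA}[Frame and correlation model]
A frame is a nonempty set with equivalence relations $\eq{I}$, $I\subseteq N$, such that $\eq{J}\;\subseteq\;\eq{I}$ for $I\subseteq J$, $\eq{N}$ is equality and $\eq{\emptyset}$ is universal. A correlation frame is a set of states, with all local states defined, which is a frame when $s\eq{I}t$ means $s_I=t_I$. A correlation model is a correlation frame with a valuation of the atomic propositions.
\end{definitionA}

We have $s\models o^\rho$ iff $s_I(o)=\rho$, and $s\models K_IA$ iff $t\models A$ for all $t\eq{I}s$. A formula is \emph{valid} over a signature if it holds at all states of all correlation models, and \emph{refutable} otherwise.

\subsection{Sequent calculus GS-LCK}

Sequents of GS-LCK \cite[section 2]{GA} consist of labelled formulas $s:A$ and relational atoms $s\eq{I}t$. We need two properties, which can be read off the rules.
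\begin{description}
\item[G1.] The rules $(OE)$, $(OYR)$, $(CR)$ and $(Sub(o^\rho)\Rightarrow)$ need an observation atom in the conclusion. For $(OYR)$, which splits into cases by the result of $o$ at $s$, this is due to the side condition that some $s:o^\rho$ be in the succedent.
\item[G2.] The other rules are the propositional and knowledge rules, $(Sub(p)\Rightarrow)$, $(Ref)$, $(Trans)$, $(Eucl)$ and $(Mon)$. Read upwards, they add only labelled subformulas and relational atoms. They and the axiom $s:p,\Gamma\Rightarrow\Delta,s:p$ are sound for every frame. The other axioms contain observation atoms.
\end{description}

\begin{definitionA}[Relational rule, after \cite{Negri}]
Let $P,Q_1,\dots,Q_m$ be finite conjunctions of relational atoms. The relational rule of the sentence $\forall\bar x\,(P\to\bigvee_i\exists\bar y_i\,Q_i)$ infers $P,\Gamma\Rightarrow\Delta$ from the premises $Q_i,P,\Gamma\Rightarrow\Delta$, where the labels $\bar y_i$ are fresh. It is correct over a signature if the sentence holds in all correlation frames. It mentions the groups that occur in the sentence.
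\end{definitionA}

\subsection{Fast-growing functions}

Ordinals are below $\varepsilon_0$ and written in Cantor normal form, and $\oplus$ is the natural sum. Limit ordinals $\lambda$ have the fundamental sequences given by $(\gamma+\omega^{\beta+1})[t]=\gamma+\omega^\beta(t+1)$ and $(\gamma+\omega^\lambda)[t]=\gamma+\omega^{\lambda[t]}$. Put
\[
H_0(t)=t,\quad H_{\alpha+1}(t)=H_\alpha(t+1),\quad H_\lambda(t)=H_{\lambda[t]}(t),\quad F_\alpha=H_{\omega^\alpha}.
\]
By $F_\alpha^i$ we denote the $i$-th iterate of $F_\alpha$. The norm $\|\alpha\|$ is the largest coefficient occurring at any depth of the normal form of $\alpha$. The following facts are standard, see \cite{Schmitz,SS}.
\begin{description}
\item[F1.] $H_\alpha$ is nondecreasing, and $H_\alpha(t)>t$ for $\alpha>0$.
\item[F2.] $H_{\alpha+\beta}=H_\alpha\circ H_\beta$ if no exponent of $\beta$ exceeds an exponent of $\alpha$.
\item[F3.] If $\beta\le\alpha$ and $\|\beta\|\le t$, then $H_\beta(t)\le H_\alpha(t)$.
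\item[F4.] For finite $q$, $F_q$ is primitive recursive. Every unary primitive recursive function is bounded on arguments $t\ge2$ by some such $F_q$.
\end{description}
We have $F_1(t)=2t+1$. The function $F_\omega$ is a version of Ackermann's function. The \emph{hyper-Ackermannian} function $F_{\omega^\omega}$ eventually exceeds every multiply recursive function.

\section{Dependence formulas}\label{sec:main}

Let $\G$ be the set of nonempty groups. Take an atomic proposition $p_I$ for each $I\in\G$. For $E\subseteq\G$ put $\chi_E=\bigwedge_{I\in E}p_I\wedge\bigwedge_{I\in\G\setminus E}\neg p_I$.

\begin{definitionA}[Dependence formula and threshold]
\[
A_n:=\Big(\bigwedge_{I\in\G}K_\emptyset(p_I\to K_Ip_I)\Big)\to\bigvee_{E\subseteq\G}K_\emptyset\neg\chi_E .
\]
The threshold $D(k,r)$ is the supremum of those $n$ for which $A_n$ is refutable over some signature with $n$ agents, at most $k$ observations per agent and at most $r$ results.
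\end{definitionA}

A model refutes $A_n$ exactly when the value of each $p_I$ is constant on the classes of $\eq{I}$ and every assignment of truth values to the $p_I$ occurs at some state.

\begin{exampleA}
The free frame $\Phi_n$ has the sets $E\subseteq\G$ as points, and $E\eq{I}E'$ iff $E$ and $E'$ contain the same subsets of $I$. It refutes $A_n$ when $p_I$ is true at $E$ iff $I\in E$.
\end{exampleA}

\begin{theoremA}[Growth of the threshold]\label{thm:main}
There is an absolute constant $q$ such that for all $r\ge2$:
\begin{enumerate}
\item $F_{\omega^{k-2}}^{\,r-2}(0)<D(k,r)<F_{\omega^{k-2}}^{\,r+1}(k+r+q)$ for $k\ge3$.
\item $F_{\omega^\omega}(\lfloor(k-5)/3\rfloor)<D(k,2)<F_{\omega^\omega}(k+2+q)$ for $k\ge5$.
\item $D(2,r)<F_{q+1}^{\,r+1}(r+2+q)$.
\end{enumerate}
Over $\Max_r$ with $k$ observations per agent, $A_n$ is refutable for every $n$ up to the stated lower bounds.
\end{theoremA}

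Thus $D(2,r)$ has a primitive recursive bound, whereas $D(3,r)>F_\omega(r-3)$ for $r\ge3$.

\begin{theoremA}[Incompleteness of GS-LCK and of its relational extensions]\label{thm:inc}
\begin{enumerate}
\item The sequent $\Rightarrow s:A_n$ is not provable in GS-LCK over any signature with $n$ agents. So GS-LCK is incomplete over every signature with at most $k$ observations per agent, at most $r$ results and more than $D(k,r)$ agents.
\item Let either $k\ge3$, $r\ge2$, $d=F_{\omega^{k-2}}^{\,r-2}(0)$, or $k=3t+5$, $r=2$, $d=F_{\omega^\omega}(t)$. Take the signature with $n$ agents, $2k-1$ observations per agent and results $\Max_r$. The sequent remains unprovable after adding any correct relational rules, each of which mentions at most $d$ groups.
\item For the signature of part 2, let $D=D(2k-1,r)$. If $n>D$, one correct relational rule that mentions fewer than $2^{D+1}$ groups makes the sequent provable.
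\end{enumerate}
\end{theoremA}

\section{Proof of the lower bounds}\label{sec:low}

We turn $\Phi_n$ into a correlation frame. The fact of a group $J$ will be recorded by lowering the result of one joint observation $e_J$.

\begin{lemmaA}[Representation]\label{lem:rep}
Let all agents have the observation set $O$, and let $*\in O$. Suppose each $J\in\G$ is given a group $c(J)\in\G$, a joint observation $e_J\in(O\setminus\{*\})^{c(J)}$ and a level $\ell_J\in\{0,\dots,r-2\}$, such that
\begin{equation}\label{eq:anti}
\text{if $J\ne J'$ and $e_{J'}$ extends $e_J$, then $\ell_J>\ell_{J'}$.}
\end{equation}
For $E\subseteq\G$ define a state over $\Max_r$ by
\[
s^E(o)=\min\big(\{r-1\}\cup\{\ell_J: J\in E,\ o\text{ extends }e_J\}\big).
\]
Then $s^E\eq{I}s^{E'}$ iff $E$ and $E'$ contain the same groups $J$ with $c(J)\subseteq I$. In particular, the states $s^E$ are distinct and form a correlation frame.
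\end{lemmaA}
\begin{proof}
Let $e\in O^I$. Every extension of $e$ to $N$ extends all the $e_J$ that $e$ extends, and the extension by $*$ extends no others. The maximum is therefore attained at the latter extension:
\[
s^E_I(e)=\min\big(\{r-1\}\cup\{\ell_J: J\in E,\ e\text{ extends }e_J\}\big).
\]
This depends only on the $J\in E$ with $c(J)\subseteq I$. Conversely, let $c(J)\subseteq I$, and let $e$ be $e_J$ extended to $I$ by $*$. By (\ref{eq:anti}), $s^E_I(e)=\ell_J$ if $J\in E$, and $s^E_I(e)>\ell_J$ otherwise. \qed
\end{proof}

A \emph{subword} of a word is obtained by deleting letters at arbitrary positions.

\begin{definitionA}[Staircase]
A $(k,r)$-staircase of length $L$ consists of words $x_1,\dots,x_L$ over an alphabet of $k-1$ letters, one of which is $0$, and levels $r-2\ge\ell_1\ge\dots\ge\ell_L\ge0$. It is required that $|x_j|\le j$, and that $x_i$ is not a subword of any word $x_j0^b$, $b\ge0$, when $i<j$ and $\ell_i=\ell_j$.
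\end{definitionA}

To build staircases we code ordinals by words over $\Theta_m=\{0,\dots,m-1,\#\}$, $m\ge1$. Let $\beta(y)$ be the ordinary ordinal sum, from left to right, of $\omega^a$ over the numerical letters $a$ of $y$. Put
\[
\pi(x)=\bigoplus_{x=y\#z}\omega^{\beta(y)},
\]
with one term for each occurrence of $\#$. The first $\#$ gives the last term of the normal form. Ordinal addition is weakly monotone in both arguments, so $\pi(x)\le\pi(x')$ when $x$ is a subword of $x'$. Also $\pi(x0^b)=\pi(x)$. Hence words with strictly decreasing values of $\pi$ satisfy the subword requirement.

\begin{lemmaA}[Slow descent]\label{lem:desc}
Let $x$ be a word over $\Theta_m$, $t\ge0$ and $|x|+2t\le j$. There are words $x=x_j,x_{j+1},\dots,x_{j'}$ over $\Theta_m$ with $|x_i|\le i$, with strictly decreasing values of $\pi$, and with $j'\ge2H_{\pi(x)}(t)$.
\end{lemmaA}
\begin{proof}
We use induction on $\alpha=\pi(x)$.
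\begin{itemize}
\item $\alpha=0$. Take $j'=j$.
\item $\alpha=\alpha'+1$. Then $x=\#z$ and $\pi(z)=\alpha'$. Since $|z|+2(t+1)\le j+1$, the induction hypothesis applies to $z$, $t+1$ and $j+1$.
\item $\alpha$ is a limit. Then $x=ya\#z$, where $a$ is a letter and $ya$ contains no $\#$. Let $y'$ be $y$ without its letters smaller than $a$, and put
\[
x'=y\,\#^{t+1}\,0\,z\ \text{ if }a=0,\qquad x'=y'\,(a-1)^{t+1}\,\#\,a\,z\ \text{ if }a>0 .
\]
The terms given by $z$ do not change. For $a=0$ the last term $\omega^{\beta(y)+1}$ becomes $\omega^{\beta(y)}(t+1)$. For $a>0$ its exponent has the normal form $\beta(y')+\omega^a$ and becomes $\beta(y')+\omega^{a-1}(t+1)$. So $\pi(x')=\alpha[t]$ and $|x'|\le|x|+t+1$.

Put the words $\#^tx',\#^{t-1}x',\dots,x'$ at the indices $j+1,\dots,j+t+1$. Their values $\alpha[t]+t,\dots,\alpha[t]$ decrease and are below $\alpha$. Their lengths are at most $|x|+2t+1\le j+1$. Finally $|x'|+2t\le j+t+1$, so the induction hypothesis for $x'$ and $t$ gives $j'\ge2H_{\alpha[t]}(t)=2H_\alpha(t)$. \qed
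\end{itemize}
\end{proof}

\begin{lemmaA}[Long staircases]\label{lem:stair}
For $k\ge3$ and $r\ge2$ there is a $(k,r)$-staircase of length greater than $F_{\omega^{k-2}}^{\,r-2}(0)$. For $t\ge0$ there is a $(3t+5,2)$-staircase of length greater than $F_{\omega^\omega}(t)$.
\end{lemmaA}
\begin{proof}
Let $m=k-2$ and $F=F_{\omega^m}$. We use the alphabet $\Theta_m$ and fill the $r-1$ levels from the top. The top level consists of $x_1=\#$ and the empty word $x_2$, so it ends at index $3\cdot0+2$.

Suppose a level ends at an index at least $3t+2$. Start the next level with $x=(m-1)^{t+1}\#\#$. As $|x|+2t=3t+3$, Lemma~\ref{lem:desc} applies. With $\gamma=\omega^{m-1}(t+1)$ we have $F_\gamma(t)=F(t)$, and by F2 and F3
\[
H_{\pi(x)}(t)=F_\gamma(F(t))\ge F_1(F(t))=2F(t)+1 .
\]
So this level ends at an index at least $3F(t)+2$. The total length is at least $3F^{r-2}(0)+2$.

For the second claim use $\Theta_{3t+2}$ and one new letter, which forms the word $x_1$. Let $x_2,\dots,x_{2t+2}$ be the words $a\#$ for $a=3t+1,3t,\dots,t+1$. Their values of $\pi$ decrease. Lemma~\ref{lem:desc} continues from $x_{2t+2}$ to an index at least $2F_{\omega^{t+1}}(t)=2F_{\omega^\omega}(t)$. \qed
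\end{proof}

\begin{proof}[of the lower bounds in Theorem~\ref{thm:main}]
Take a $(k,r)$-staircase of length $L$, and let $n\le L$. Let $O$ consist of its alphabet and $*$. Further unused observations may be added. For $J\in\G$ put $c(J)=J$ and $\ell_J=\ell_{|J|}$. Let $e_J$ be $x_{|J|}$, padded on the right with zeros and written along $J$ in increasing order.

If $J\ne J'$ and $e_{J'}$ extends $e_J$, then $|J|<|J'|$ and $x_{|J|}$ is a subword of some $x_{|J'|}0^b$. Hence $\ell_J>\ell_{J'}$. Lemma~\ref{lem:rep} gives a correlation frame isomorphic to $\Phi_n$, so $A_n$ is refutable. Now apply Lemma~\ref{lem:stair}. \qed
\end{proof}

\begin{exampleA}
Friedman \cite{Friedman}, using computations of R.~Dougherty, obtains a word $z_1\dots z_M$ over three letters in which no block $z_i\dots z_{2i}$ is a subword of a later block $z_j\dots z_{2j}$. Its length $M$ exceeds the value of the 7198th function of the Ackermann hierarchy at 158386. Use $z_i\dots z_{2i}$ as $e_J$ for $|J|=i+1$, a fourth letter for $|J|=1$, and level $0$ throughout. Lemma~\ref{lem:rep} gives $D(5,2)>M/2$.
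\end{exampleA}

\section{Proof of the upper bounds}\label{sec:up}

Let $k,r\ge2$. Fix a correlation model that refutes $A_n$, where $|R|\le r$ and all $O_a$ are subsets of one set $O$ of size $k$. The \emph{view} of a group $I=\{i_1<\dots<i_j\}$ at a state $s$ is the function
\[
v_I(s):O^j\to\mathcal P(R),\qquad e\mapsto\{s(o): o\in O_N,\ o_{i_1}\dots o_{i_j}=e\}.
\]
It determines $s_I$, and hence the value of $p_I$ at $s$. Nothing else about $\Sigma$ will be used. Groups of size $j$ have at most $2^{rk^j}$ possible views.

\begin{definitionA}[Rich set of states]
Let $X\subseteq N$. A set $T$ of states is $(j,X)$-rich if every assignment of truth values to the $p_I$ with $I\subseteq X$ and $|I|>j$ occurs at some state of $T$.
\end{definitionA}

A $(j,X)$-rich set is nonempty, and it is $(j,Y)$-rich for all $Y\subseteq X$. The set of all states is $(0,N)$-rich.

\begin{lemmaA}[Homogeneous views]\label{lem:hom}
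Let $m>j\ge1$. There is a number $W(j,m)\ge m$, primitive recursive in $k,r,j,m$, with the following property. If $T$ is $(j,X)$-rich and $|X|\ge W(j,m)$, then for some $Y\subseteq X$ of size $m$ and some view $f$ the set
\[
T_{Y,f}=\{s\in T: v_I(s)=f\text{ for all }I\subseteq Y\text{ of size }j\}
\]
is $(j,Y)$-rich.
\end{lemmaA}
\begin{proof}
Let $c=2^{rk^j}$. By Ramsey's theorem there is $M\ge m$, primitive recursive in $c,j,m$, such that every colouring of the $j$-subsets of an $M$-set with $c$ colours has a monochromatic $m$-set. Put $W(j,m)=j+(j+1)\,c\,4^M2^{2^m}$ and $w=|X|$.

Take a maximal family $\mathcal B$ of $M$-subsets of $X$, any two of which share at most $j$ elements. An $M$-set shares more than $j$ elements with at most $\binom M{j+1}\binom{w-j-1}{M-j-1}$ $M$-sets. Hence
\[
|\mathcal B|\ge\frac{\binom wM}{\binom M{j+1}\binom{w-j-1}{M-j-1}}=\frac{\binom w{j+1}}{\binom M{j+1}^2}\ge\binom w{j+1}4^{-M}.
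\]

Suppose the claim fails. For every pair $(Y,f)$ choose an assignment $\tau_{Y,f}$ to the $p_I$ with $I\subseteq Y$, $|I|>j$, which does not occur in $T_{Y,f}$. Let $\tau$ be a uniformly random assignment to the $p_I$ with $I\subseteq X$, $|I|>j$.

Fix a colouring $\kappa$ of the $j$-subsets of $X$ by views. In each $B\in\mathcal B$ choose a monochromatic $m$-set $Y_B$, and let $f_B$ be its colour. The events ``$\tau$ extends $\tau_{Y_B,f_B}$'' concern disjoint sets of propositions, so they are independent. Each has probability at least $2^{-2^m}$. Therefore the probability that for some $\kappa$ none of its events occurs is at most
\[
c^{\binom wj}\exp\Big(-\binom wj\frac{w-j}{j+1}\,4^{-M}2^{-2^m}\Big)\le(c\exp(-c))^{\binom wj}<1 .
\]
Fix $\tau$ such that for every $\kappa$ one of its events occurs. By richness, $\tau$ occurs at some $s\in T$. For the colouring $\kappa(I)=v_I(s)$ we obtain $B$ such that $s\in T_{Y_B,f_B}$ and $\tau_{Y_B,f_B}$ occurs at $s$. This is a contradiction. \qed
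\end{proof}

A \emph{line} is a function $\xi:\mathbb R\to O$. A word $u_1\dots u_l$ \emph{occurs} in $\xi$ if $\xi(x_i)=u_i$ for some real numbers $x_1<\dots<x_l$. An interval of reals is empty, a single point or infinite. Because of this, lines give a bound one level lower than words do.

\begin{lemmaA}[Extraction of lines]\label{lem:lines}
There is a primitive recursive function $\nu(k,r,L)\ge L$, with $\nu(k,r,0)=0$, such that the following holds. If $n\ge\nu(k,r,L)$, there are results $\rho_j$, words $e_j\in O^j$ and lines $\xi_j$, $1\le j\le L$, such that $e_j$ occurs in $\xi_j$, and $e_i$ does not occur in $\xi_j$ when $i<j$ and $\rho_i=\rho_j$.
\end{lemmaA}
\begin{proof}
Put $m_L=L+(L+1)kL$, $m_{j-1}=W(j,W(j,m_j))$ and $\nu(k,r,L)=m_0$. We construct sets of agents $N=Y_0\supseteq\dots\supseteq Y_L$, sets of states $T_0\supseteq\dots\supseteq T_L$ and views $f_1,\dots,f_L$. The set $T_0$ consists of all states. For $j\ge1$ we require:
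\begin{itemize}
\item $|Y_j|\ge m_j$ and $T_j$ is $(j,Y_j)$-rich;
\item $v_I(s)=f_j$ for all $s\in T_j$ and all $I\subseteq Y_j$ of size $j$;
\item $\rho_j\notin f_j(e_j)$.
\end{itemize}

At step $j$, for $b\in\{0,1\}$, consider the states of $T_{j-1}$ at which all $p_I$ with $I\subseteq Y_{j-1}$, $|I|=j$, have the value $b$. Both sets are $(j,Y_{j-1})$-rich. Apply Lemma~\ref{lem:hom} to the first set, and then, inside the resulting set of agents, to the second. We obtain $Y_j$ of size $m_j$ and $(j,Y_j)$-rich subsets $S^0,S^1$ of the two sets. On $S^b$ all $j$-subsets of $Y_j$ have one view $g^b$.

The view of $I$ determines $p_I$, so $g^0\ne g^1$. Choose $b$, $e_j$ and $\rho_j$ with
\[
\rho_j\in g^{1-b}(e_j)\setminus g^b(e_j),
\]
and put $T_j=S^b$, $f_j=g^b$.

The line comes from the discarded set. Take $t\in S^{1-b}$. Choose $I\subseteq Y_j$ of size $j$ so that each of the $j+1$ gaps before, between and after its elements contains at least $kL$ elements of $Y_j$. Since $\rho_j\in v_I(t)(e_j)$, some $o\in O_N$ spells $e_j$ on $I$ and has $t(o)=\rho_j$. In each gap, $o$ takes some value at $L$ or more elements of $Y_j$. Call these values $a_0,\dots,a_j$. Let $\xi_j$ spell $e_j$ at the points $1,\dots,j$ and take the values $a_0,\dots,a_j$ on the intervals $(-\infty,1),(1,2),\dots,(j,\infty)$.

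Suppose $i<j$ and $e_i$ occurs in $\xi_j$. As $i\le L$, the observation $o$ spells $e_i$ on some $J\subseteq Y_j$. We have $t\in T_{j-1}\subseteq T_i$ and $J\subseteq Y_i$. Hence $\rho_j\in v_J(t)(e_i)=f_i(e_i)$, and so $\rho_j\ne\rho_i$. \qed
\end{proof}

\begin{lemmaA}[Ordinal descent]\label{lem:ord}
Given results, words and lines as in Lemma~\ref{lem:lines}, there are ordinals $\omega^{\omega^{k-2}}r=\alpha_0>\alpha_1>\dots>\alpha_L$ with
\[
\|\alpha_j\|\le\mu(k,r,j):=k+(r+j^2)(4j^2+3)!\,.
\]
\end{lemmaA}
\begin{proof}
A \emph{factor} is an expression $\Lambda^*$ with $\emptyset\ne\Lambda\subseteq O$, or $a^?$ with $a\in O$. Let $\xi$ be a line and $U$ an interval, possibly empty. Then $U$ \emph{fits} $\Lambda^*$ if $\xi(U)\subseteq\Lambda$, and it fits $a^?$ if $|U|\le1$ and $\xi(U)\subseteq\{a\}$. A \emph{product} is a finite sequence $P=Z_1\dots Z_h$ of factors. It \emph{covers} $\xi$ if $\mathbb R$ splits into consecutive intervals fitting $Z_1,\dots,Z_h$.

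For a nonempty word $u=u_1\dots u_l$ define the product $Z/u$ by
\begin{align*}
a^?/a&=\text{the empty product},\qquad\qquad \{a\}^*/a^l=a^?,\\
\Lambda^*/u&=(\Lambda\setminus\{u_1\})^*u_1^?\dots(\Lambda\setminus\{u_l\})^*u_l^?\qquad(|\Lambda|\ge2,\ u\text{ over }\Lambda).
\end{align*}
We claim that if $U$ fits $Z$ and $u$ does not occur in $\xi$ within $U$, then $U$ splits into consecutive intervals fitting the factors of $Z/u$.
\begin{itemize}
\item $Z=a^?$. Then $U$ is empty.
\item $Z=\{a\}^*$. Then $U$ is finite, so it has at most one point.
\item $Z=\Lambda^*$, $|\Lambda|\ge2$. For $x\in U$ let $\varphi(x)<l$ be the length of the longest prefix of $u$ that occurs within $U$ strictly before $x$. The function $\varphi$ is nondecreasing. If $\varphi(x)=i-1$ and $\xi(x)=u_i$, then $\varphi\ge i$ at all later points of $U$. So on the interval $\varphi^{-1}(i-1)$ the letter $u_i$ can stand only at a last point, and this interval splits as $(\Lambda\setminus\{u_i\})^*u_i^?$.
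\end{itemize}

The \emph{rank} $\mathrm{rk}(P)$ is the natural sum of $\omega^{|\Lambda|-2}$ over the factors $\Lambda^*$ of $P$ with $|\Lambda|\ge2$. The \emph{weight} $\mathrm{wt}(P)$ counts $2$ for each factor $\{a\}^*$ and $1$ for each factor $a^?$. The ordinal of $P$ is $\omega^{\mathrm{rk}(P)}\cdot(\mathrm{wt}(P)+1)!$.

We keep $r$ lists of products, one for each result and the rest unused. Initially each list contains only $O^*$. After step $j$, every $\xi_{j'}$ with $j'>j$ will be covered by a product in the list of $\rho_{j'}$. Let $\alpha_j$ be the natural sum of the ordinals of all listed products after step $j$.

At step $j$ take a product $P=Z_1\dots Z_h$ in the list of $\rho_j$ that covers $\xi_j$. An occurrence of $e_j$ splits along the intervals as $u^{(1)}\dots u^{(h)}$. For each nonempty $u^{(i)}$ let $P_i$ be $P$ with $Z_i$ replaced by $Z_i/u^{(i)}$. Replace $P$ in the list by all these $P_i$. Suppose $j'>j$, $\rho_{j'}=\rho_j$ and $P$ covers $\xi_{j'}$. Since $e_j$ does not occur in $\xi_{j'}$, some $u^{(i)}$ does not occur within the $i$-th interval of $\xi_{j'}$. By the claim, $P_i$ covers $\xi_{j'}$.

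If $Z_i=\Lambda^*$ with $|\Lambda|\ge2$, then $\mathrm{rk}(P_i)<\mathrm{rk}(P)$. Let $w=\mathrm{wt}(P)$. There are at most $w$ other products $P_i$, and they have rank $\mathrm{rk}(P)$ and weight $w-1$. As $w\cdot w!<(w+1)!$, we get $\alpha_j<\alpha_{j-1}$.

Step $j$ creates at most $j$ products, each with at most $2j$ more factors than $P$. After it there are at most $r+j^2$ products, each with at most $1+2j^2$ factors. The bound on the norm follows. \qed
\end{proof}

\begin{proof}[of the upper bounds in Theorem~\ref{thm:main}]
By F4 there is an absolute constant $q\ge1$ such that for all $x\ge2$
\[
F_q(x)\ge x+\max\{\mu(k',r',j),\ \nu(k',r',j): 2\le k',r'\le x,\ j\le x\}.
\]
Put $y=k+r+q$ and $z_j=F_q^{j+1}(y)$. By F1, $z_j\ge F_q(y+j)$, so
\[
z_j\ge\mu(k,r,j+1)+q+1\quad\text{and}\quad z_j\ge\nu(k,r,j+1).
\]
Let $L$ be the largest number with $\nu(k,r,L)\le n$. Then $n<z_L$. Take $\alpha_0,\dots,\alpha_L$ from Lemma~\ref{lem:ord}. For $j<L$ the ordinal $\omega^q\alpha_{j+1}+\omega^q$ is at most $\omega^q\alpha_j$, and its norm is at most $\|\alpha_{j+1}\|+q+1\le z_j$. By F2 and F3,
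\[
H_{\omega^q\alpha_{j+1}}(z_{j+1})=H_{\omega^q\alpha_{j+1}+\omega^q}(z_j)\le H_{\omega^q\alpha_j}(z_j).
\]
Let $\gamma=q+\omega^{k-2}$. Then $\omega^q\alpha_0=\omega^\gamma r$, and therefore
\[
n<z_L\le H_{\omega^q\alpha_L}(z_L)\le H_{\omega^\gamma r}(z_0)=F_\gamma^r(F_q(y))\le F_\gamma^{r+1}(y).
\]
We have $\gamma=\omega^{k-2}$ for $k\ge3$ and $\gamma=q+1$ for $k=2$. This gives parts 1 and 3. For part 2 let $r=2$. Then $F_\gamma^3(y)=H_{\omega^\gamma3}(y)\le F_{\omega^\omega}(y)$ by F3. \qed
\end{proof}

\section{Proof of incompleteness of GS-LCK and of its relational extensions}\label{sec:inc}

\begin{lemmaA}[Representation of few groups]\label{lem:few}
Suppose there is a $(k,r)$-staircase of length $L$. Let $n$ be arbitrary, and let $\mathcal I$ be a family of fewer than $L$ groups. There are a correlation frame over $\Max_r$ with $2k-1$ observations per agent and a bijection from $\Phi_n$ onto it which preserves and reflects $\eq{I}$ for all $I\in\mathcal I$.
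\end{lemmaA}
\begin{proof}
Add $N$ to $\mathcal I$, so that $|\mathcal I|\le L$. For $J\in\G$ let $c(J)$ be the intersection of the members of $\mathcal I$ that contain $J$. Call the sets $c(J)$ closed. Let $h(J)$ be the largest number of sets in a strictly increasing chain of closed sets ending with $c(J)$. Closed sets are nonempty, so $h(J)\le|c(J)|$. Along a chain, the nonempty families of members of $\mathcal I$ containing the closed sets strictly decrease, so $h(J)\le L$.

Let $\Theta$ be the alphabet of the staircase, and put $O=(\Theta\times\{0,1\})\cup\{*\}$. Define $e_J$ on $c(J)$ as follows. Its first components spell $x_{h(J)}$ padded with zeros, and its second components form the characteristic function of $J$. Put $\ell_J=\ell_{h(J)}$.

Suppose $J\ne J'$ and $e_{J'}$ extends $e_J$. The second components exclude $c(J)=c(J')$, so $h(J)<h(J')$. The first components show that $x_{h(J)}$ is a subword of some $x_{h(J')}0^b$. Hence $\ell_J>\ell_{J'}$, and Lemma~\ref{lem:rep} applies. For $I\in\mathcal I$ we have $c(J)\subseteq I$ iff $J\subseteq I$, so $E\mapsto s^E$ is the required bijection. \qed
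\end{proof}

\begin{proof}[of Theorem~\ref{thm:inc}]
\begin{itemize}
\item Part 1. The formula $A_n$ has no observation atoms. By G1 and G2, no sequent in a proof of $\Rightarrow s:A_n$ has any, and all its axioms and rules are sound for $\Phi_n$. But $\Phi_n$ refutes $A_n$.

\item Part 2. By Lemmas \ref{lem:stair} and \ref{lem:few}, the sentence of a correct rule that mentions at most $d$ groups holds in $\Phi_n$. So the rule is sound for $\Phi_n$. It introduces no observation atoms, and the argument of part 1 applies.

\item Part 3. Let $Y=\{1,\dots,D+1\}$. Take a variable $x_E$ for every family $E$ of nonempty subsets of $Y$, and consider the sentence
\[
\forall\bar x\ \bigvee_{E,E'}\ \bigvee_{I\in E\setminus E'}x_E\eq{I}x_{E'} .
\]
Suppose some states $x_E$ violate it. Their local states $(x_E)_Y$ are states for the agents $Y$. Since $\Sigma=\max$, they have the same local states as the $x_E$ for all $I\subseteq Y$. So they are distinct and form a correlation frame. Making $p_I$ true at $(x_E)_Y$ iff $I\in E$ refutes $A_{D+1}$, which is impossible. Hence the rule of this sentence is correct.

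Decompose $\Rightarrow s:A_n$ by the propositional rules and $(\Rightarrow K_\emptyset)$. This gives labels $t_E$ with $s\eq{\emptyset}t_E$. The formula $t_E:p_I$ is in the antecedent for $I\in E$ and in the succedent otherwise. Apply the new rule to these labels. Each premise contains some $t_E\eq{I}t_{E'}$ with $I\in E\setminus E'$. From $s:K_\emptyset(p_I\to K_Ip_I)$, the rules $(K_\emptyset\Rightarrow)$, $(\to\Rightarrow)$ and $(K_I\Rightarrow)$ put $t_{E'}:p_I$ into the antecedent, and all leaves are axioms. For $I=N$ use $(Ref)$, $(Eucl)$ and $(Sub(p)\Rightarrow)$ instead. \qed
\end{itemize}
\end{proof}

Incompleteness alone has simpler witnesses. A finite signature bounds the number of states, a formula without observation atoms can express this bound, and the argument of part 1 shows that it is unprovable. But a bound on the number of classes of $\eq{I}$ is a relational rule with one group. Part 2 shows that, over its signatures, all such bounds together do not repair the calculus.

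Theorem~\ref{thm:inc} depends on the side condition of $(OYR)$. It makes no claim about the calculus without that condition, or with cuts on observation atoms. Decidability over a fixed signature is not affected, because there are only finitely many correlation frames. Theorem~\ref{thm:main} is semantic and does not depend on any calculus.

\section{Results added with multiplicities}\label{sec:mon}

In \cite{GA} the operation $\Sigma$ acts on sets. One may instead take a commutative monoid $(R,+)$ and let $s_I(e)$ be the sum of $s(o)$ over all extensions $o$ of $e$, counting repetitions. For $\Max_r$ this changes nothing. In general the existence of a threshold depends on the monoid.

\begin{theoremA}[Monoids with a finite threshold]
Let $(R,+)$ be a finite commutative monoid, with results added in this way, and let $k\ge2$. With $k$ observations per agent, $A_n$ is valid for all large $n$ iff no subsemigroup of $R$ is a nontrivial group.
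\end{theoremA}
\begin{proof}
\begin{itemize}
\item $R$ contains a nontrivial group. We compute in this group. Take a nonzero element $a$ of it and two observations $0,1$. Let $\delta_J(o)=(-1)^{|B|}a$ if $o$ is the characteristic function of a set $B\subseteq J$, and let $\delta_J(o)$ be zero otherwise. Put $s^E=\sum_{J\in E}\delta_J$.

If $J\not\subseteq I$, the local state $(\delta_J)_I$ vanishes, by summation over a coordinate in $J\setminus I$. If $J\subseteq I$, it is given by the same formula as $\delta_J$. So $s^E_I$ depends only on the subsets of $I$ in $E$. If $B$ is a maximal subset of $I$ that lies in exactly one of $E,E'$, then $s^E_I$ and $s^{E'}_I$ differ by $\pm a$ at the characteristic function of $B$. Thus the states $s^E$ form a copy of $\Phi_n$, for every $n$.

\item $R$ contains no nontrivial group. Write $a\preceq b$ if $b=a+c$ for some $c$. This relation is antisymmetric. Indeed, let $b=a+c$ and $a=b+c'$. The periodic part of $c,2c,\dots$ is a group, so $(m+1)c=mc$ for some $m$. As $a=a+mc+mc'$, we get $a+c=a$.

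Suppose $A_n$ is refutable for arbitrarily large $n$. Repeat the construction of $Y_j,T_j,f_j$ in Lemma~\ref{lem:lines} with the local states as views. Lemma~\ref{lem:hom} still applies, since it uses only the bound on the number of views. At step $j$ choose $e_j$ with $g^0(e_j)\ne g^1(e_j)$, and choose $b$ so that $\rho_j:=g^{1-b}(e_j)\not\preceq g^b(e_j)=f_j(e_j)$.

Let $i<j$, and let $e_i$ be a subword of $e_j$. Take $t\in S^{1-b}$, a set $I\subseteq Y_j$ of size $j$, and the set $J\subseteq I$ of positions of $e_i$ in $e_j$. The sum $t_I(e_j)=\rho_j$ is a part of the sum $t_J(e_i)=f_i(e_i)$. So $\rho_j\preceq f_i(e_i)$, and $\rho_j\ne\rho_i$.

We obtain arbitrarily long sequences of pairs $(\rho_j,e_j)\in R\times O^j$ with this property, and by K\H{o}nig's lemma an infinite one. Some result occurs in it infinitely often. Its words form an infinite sequence over a finite alphabet in which no word is a subword of a later one. Higman's lemma \cite{Higman} states that there is no such sequence. \qed
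\end{itemize}
\end{proof}

\section*{Conclusions}

With boundedly many observations and results, composed as in \cite{GA}, the groups of a large system cannot all know independent facts. The number of agents at which this takes effect has a primitive recursive bound for two observations. For $k\ge3$ it is governed by iterates of $F_{\omega^{k-2}}$, and for Boolean results it is hyper-Ackermannian in $k$. Any cutoff for a class of specifications containing the family $A_n$ must be at least as large.

The same formulas show that GS-LCK, as published, is incomplete, and that over the signatures of Theorem~\ref{thm:inc} relational rules with few groups do not repair it. We have not determined the growth of $D(2,r)$ within the primitive recursive functions, or whether $2k-1$ can be replaced by $k$ in that theorem.

\end{document}
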